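# The exact value of lookahead in two-valued bounded delay buffer management

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bounded delay buffer management, packets with values and deadlines arrive online, one packet can be transmitted per step, and the goal is to maximize the transmitted value. An instance is $s$-bounded if every packet lives for at most $s$ steps. An algorithm with lookahead $\ell$ sees the arrivals of the next $\ell$ steps. Kobayashi determined the optimal deterministic competitive ratio for $s=2$ and $\ell=1$.

For instances with two packet values, $1$ and $\alpha$, we determine the optimal deterministic and randomized ratios for every $s$, $\ell$ and $\alpha$. With two values and unbounded deadlines, two steps of lookahead are worth exactly as much as randomization. A deterministic algorithm with $\ell=2$ attains $1+(\alpha-1)/(\alpha^2+\alpha)$, and no randomized algorithm with any finite lookahead does better.

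We also treat arbitrary values and deadlines, assuming that arrivals at different times are independent, at most $b$ packets arrive per step, and one sample input is given. For $2\le b\le\ell$, the optimal relative loss in expected profit is then $\Theta(\sqrt{b/\ell})$.

## 1 Introduction

Aiello et al. [1] began the competitive analysis of switches that support Quality of Service. Their traffic has two classes: ordinary packets of value $1$ and premium packets of value $\alpha>1$. In the *bounded delay* model of Kesselman et al. [13] and Hajek [11], a packet has a value and a deadline, and earns its value only if it is transmitted in time (see the survey [10]). For arbitrary values, the optimal deterministic competitive ratio is $(1+\sqrt5)/2$ [11, 16].

Böhm et al. [4] added *lookahead* to this model: at time $t$, the algorithm knows all packets released up to time $t+\ell$. The basic question is how the optimal ratio depends on $\ell$ and on the maximum lifetime $s$ of a packet.

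**Previous Results and Our Results.** For $s=2$ and $\ell=1$, Böhm et al. [4] proved a deterministic lower bound of $(1+\sqrt{17})/4$, and Kobayashi [14] matched it. Böhm et al. also gave lower bounds for $s=2$ and every $\ell$. For unbounded $s$, they showed that no constant lookahead brings the ratio below $5/4$. These results concern arbitrary values. We know of no published tight ratio with $\ell\ge1$ and $s\ge3$.

We answer the question completely for two classes of traffic.

**Theorem 1.1.** *Let $\alpha>1$, $2\le s\le\infty$ and $\ell\ge0$. Consider $s$-bounded instances with values in $\{1,\alpha\}$ and algorithms with lookahead $\ell$.*

*(a) The optimal deterministic competitive ratio is $1/(1-\lambda)$, where*
$$\lambda=\sup_{i,j}\ \min\left\{\frac{(\alpha-1)\,i}{\alpha(2n+\ell)},\ \frac{j}{(\alpha+1)n+\alpha\ell}\right\},\qquad n=i+j-1,\tag{1}$$
*and the supremum is over the integers $i,j\ge1$ with $i+j\le s$.*

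*(b) The optimal randomized competitive ratio against an oblivious adversary is*
$$1+\frac{\alpha-1}{(1+\kappa)\alpha^2+\alpha},$$
*where $\kappa=\ell/(s-1)$, and $\kappa=0$ if $s=\infty$.*

One might expect the deterministic ratio for $s=\infty$ to keep decreasing as $\ell$ grows. In fact it reaches its limit at $\ell=2$.

**Corollary 1.2.** *For values in $\{1,\alpha\}$ and $s=\infty$, the ratio $1+(\alpha-1)/(\alpha^2+\alpha)$ is optimal both for deterministic algorithms with any $\ell\ge2$ and for randomized algorithms with any $\ell\ge0$. The optimal ratios for the worst $\alpha$ are as follows.*

| | $\ell=0$ | $\ell=1$ | $\ell\ge2$ |
|---|---|---|---|
| deterministic | $\sqrt2\approx1.414$ | $\sqrt{3/2}\approx1.225$ | $4-2\sqrt2\approx1.172$ |
| randomized | $4-2\sqrt2$ | $4-2\sqrt2$ | $4-2\sqrt2$ |

The instances that make further lookahead useless have strongly correlated arrivals. Our second theorem shows that under independence, lookahead keeps helping, even for arbitrary values and deadlines.

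**Theorem 1.3.** *Suppose that the sets of packets arriving at different times are independent, not necessarily identically distributed, and of size at most $b$. Values and deadlines are arbitrary. Given lookahead $\ell\ge1$ and one independent sample of the whole input, an algorithm obtains at least a fraction $1-44\sqrt{b/\ell}$ of the expected optimal profit. For $2\le b\le\ell$, no algorithm can guarantee more than $1-\Omega(\sqrt{b/\ell})$, even if it knows the distribution.*

Theorem 1.1 does not contain the result of [14], which allows arbitrary values. We do not know whether the benefit of lookahead also stops at a constant $\ell$ for adversarial inputs with arbitrary values.

**Related Results.** Without lookahead, the greedy algorithm has ratio $1+1/\alpha$ on two-valued instances [13]. The constant $\sqrt2$ is already known as the optimal deterministic ratio for two-valued $2$-bounded instances with the worst $\alpha$ [9, 11]. For arbitrary values, the published randomized bounds are $5/4$ [7] and $e/(e-1)$ [6].

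Two-valued FIFO buffers were studied in [2, 8, 15]. Andelman [2] used a single random bit in that model, and our randomized algorithm likewise mixes two deterministic ones. Scheduling packets from sampled futures goes back to Chang et al. [5]. Azar et al. [3] obtained a fraction $1-O(1/\sqrt k)$ from one sample when $k$ items may be selected. In Theorem 1.3, lookahead takes the place of a large capacity.

## 2 Model Description

Time is a non-negative integer. An input is a finite set of packets. A packet $p$ has a positive value $v(p)$ and a *window* $[r(p),d(p)]$, which runs from its release time to its deadline. The input is $s$-bounded if every window contains at most $s$ times.

At time $t$, the packets released at $t$ are stored, and then the algorithm transmits at most one stored packet. Afterwards, the remaining packets with deadline $t$ *expire*. With lookahead $\ell$, the choice may depend on all packets released up to $t+\ell$.

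The profit $V_A$ of an algorithm $A$ is the total value it transmits, and $OPT$ is an optimal offline algorithm. The ratio of $A$ is at most $c$ if $V_{OPT}\le c\,\mathbb E[V_A]$ for every input. Except in Section 7, a packet is either *light* (value $1$) or *heavy* (value $\alpha$).

We order packets by deadline, put heavy packets first among equal deadlines, and break the remaining ties in a fixed way. The word *first* refers to this order. The algorithm $EDF$ always transmits the first stored packet. A set of packets is *feasible* if all of them can be transmitted. We use three standard facts.

- **(F1)** A set is feasible if and only if no interval contains more of its windows than times.
- **(F2)** The feasible sets form a matroid. In particular, for every $\theta$, an optimal schedule maximizes the number of transmitted packets of value at least $\theta$.
- **(F3)** $EDF$ transmits the maximum number of packets.

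## 3 Lower Bounds

We stretch the usual choice between an expiring light packet and a heavy one. As in [4], a chain of heavy packets hides the outcome.

Let $1\le n\le s-1$. The input $I_1$ consists of:

- a light packet with window $[t,t]$ for each $0\le t<n$;
- a heavy packet with window $[t,t+n]$ for each $0\le t<n+\ell$.

The input $I_2$ additionally has a heavy packet with window $[t,t]$ for each $n+\ell\le t<2n+\ell$. The optimal profits are $(\alpha+1)n+\alpha\ell$ for $I_1$ and $\alpha(2n+\ell)$ for $I_2$.

An algorithm cannot distinguish these inputs before time $n$, so it transmits the same number $k$ of light packets on both. It loses at least $n-k$ against $OPT$ on $I_1$. On $I_2$ only $2n+\ell$ times are available, so it loses at least $(\alpha-1)k$.

For a deterministic algorithm, take $n=i+j-1$. Then $k\ge i$ or $n-k\ge j$, which proves the lower bound in Theorem 1.1(a).

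Suppose that a randomized algorithm loses at most a fraction $\mu$ in expectation on both inputs. Adding the resulting bounds on $n-\mathbb E k$ and $\mathbb E k$ gives
$$n\le\mu\left((\alpha+1)n+\alpha\ell+\frac{\alpha(2n+\ell)}{\alpha-1}\right)=\mu\,\frac{(\alpha^2+2\alpha-1)n+\alpha^2\ell}{\alpha-1}.\tag{2}$$
Take $n=s-1$, or let $n\to\infty$ if $s=\infty$. Then
$$\mu\ge\lambda':=\frac{\alpha-1}{(1+\kappa)\alpha^2+2\alpha-1},$$
and $1/(1-\lambda')$ is the ratio in Theorem 1.1(b).

## 4 Matching Upper Bound for Deterministic Algorithms

### 4.1 Notation and Definitions for Algorithm

An interval is a *$\tau$-run* of a schedule if, at each of its times, the schedule transmits a packet with deadline at most $\tau$. Let $\sigma(\tau,u)$ be the smallest $x\le u+1$ such that $[x,u]$ is a $\tau$-run.

A heavy packet with deadline at most $\tau$ is a *$\tau$-packet*. A schedule is *orderly* if, for every $\tau$, it transmits a packet with deadline at most $\tau$ whenever it stores a $\tau$-packet. An orderly schedule stores no $\tau$-packet at time $\sigma(\tau,u)-1$. Hence it has the following property.

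- **(P)** Every $\tau$-packet stored at or after time $\sigma(\tau,u)$ is released at or after that time.

An input is *regular* if at most one heavy packet arrives at each time.

**Lemma 4.1.** *It suffices to prove the upper bounds in Theorem 1.1 for regular inputs.*

*Proof.* Run $EDF$ on the heavy packets alone, and let $H$ be the set it transmits. Delete the other heavy packets, and delay the release of each packet of $H$ to its transmission time. The new input is regular and $s$-bounded, and its schedules are valid for the old input. The conversion is online, so it preserves lookahead. It remains to show that $V_{OPT}$ does not decrease.

By (F2) and (F3), the old input has an optimal set $H\cup Z$ in which $Z$ consists of light packets. Suppose that $m$ of its new windows lie in $[x,y]$. Let $x'=\sigma(y,x-1)$ for the run of $EDF$ above. By (P), the old windows of these $m$ packets lie in $[x',y]$. So do those of the $x-x'$ further packets transmitted in $[x',x)$. Hence $m+x-x'\le y-x'+1$, and $H\cup Z$ stays feasible by (F1). ∎

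In the rest of this section and in Section 5, the input is regular. Let $h$ be the number of heavy packets and $N$ the maximum size of a feasible set. The heavy packets form a feasible set, so (F2) gives
$$V_{OPT}=\alpha h+(N-h).\tag{3}$$

**Lemma 4.2.** *Suppose that during $(x,y]$ a schedule transmits the first heavy packet whenever it stores one. Let $c(z)$ be the number of $\tau$-packets it stores just after the transmission at time $z$. Then $c$ is non-increasing on $[x,y]$. If $c(y)\ge1$, a $\tau$-packet is transmitted at every time of $(x,y]$.*

*Proof.* At each time at most one $\tau$-packet arrives, and one is transmitted if any is stored. ∎

For a given algorithm, let $W(t)$ be the number of packets transmitted before $t$, plus the maximum number of stored and future packets that can be transmitted from $t$ on. Then $W$ is non-increasing, starts at $N$, and ends at the total number of transmitted packets. A time $t$ is *costly* if $W(t+1)<W(t)$.

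The algorithm is *congested* at $t$ if its stored heavy packets, together with the heavy packets arriving in $(t,t+\ell]$, cannot all be transmitted after time $t$. By regularity, a congested algorithm stores a heavy packet.

**Lemma 4.3.**

*(a) A transmission decreases $W$ by at most one. A time is not costly if the buffer is empty or the first packet is transmitted.*

*(b) Let $[x,u]$ be a $\tau$-run with $u\le\tau$. Suppose that $y$ of the remaining packets with deadlines at most $\tau$ can be transmitted in $(u,\tau]$. Then $[x,u]$ has at most $\tau-u-y$ costly times.*

*(c) If the algorithm is congested at $t$ and transmits the first heavy packet, then $t$ is not costly.*

*Proof.* (a) Take a continuation attaining $W(t)$, and let $p$ be the transmitted packet. Deleting $p$ and the packet assigned to time $t$ gives a continuation from $t+1$. If $p$ is first, the latter packet can take over the time assigned to $p$, if there is one.

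(b) A continuation attaining $W(x)$ transmits at most $\tau-x+1$ packets up to time $\tau$. Its later packets have deadlines greater than $\tau$, so they are still available after $u$. Hence $W(x)-W(u+1)\le(\tau-x+1)-(u-x+1)-y$.

(c) Let $A$ be the set of heavy packets in the definition of congestion. By regularity, no interval starting after $t+1$ violates (F1). So there is a smallest $\tau\ge t$ such that $A$ has more than $\tau-t$ $\tau$-packets.

Run $EDF$ on $A$ from time $t$. By the minimality of $\tau$, nothing expires before $\tau$. At a time $x\in[t,\tau]$, at most $x-t$ of the $\tau$-packets have been transmitted and at most $\tau-x$ are yet to arrive. So one is stored, and $EDF$ fills $[t,\tau]$ with $\tau$-packets. Now apply (b) to $[t,t]$ with $y=\tau-t$. ∎

### 4.2 Algorithm

Put $\rho=\alpha\lambda/(\alpha-1)$. Since $i\le n$ in (1), we have $0<\rho\le1/2$.

Our algorithm, CompareWithWorstCase ($CW$), prefers a light packet to a heavy one only if it can afford a subsequent flood of heavy packets. It checks this with the *trial of $t$*. The trial is the schedule that agrees with $CW$ before $t$, transmits the first packet at $t$, and runs $EDF$ on the heavy packets alone during $(t,t+\ell]$.

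For $u=t+\ell$ and $\tau\ge u$, define the following in the trial:

- $P(t,\tau)$ is the set of $\tau$-packets released in $[\sigma(\tau,u),u]$.
- $U(t,\tau)\subseteq P(t,\tau)$ consists of those not transmitted by time $u$, whether expired or not.

We say that $\tau$ is *violated at $t$* if
$$|U(t,\tau)|>\rho\,\bigl(|P(t,\tau)|+\tau-u\bigr).\tag{4}$$
Since $\rho>0$, only finitely many $\tau$ can be violated.

---

**CompareWithWorstCase ($CW$).** At time $t$, stay idle if the buffer is empty. Otherwise let $f$ be the first stored packet.

- **Case 1 ($f$ is heavy, or no heavy packet is stored):** Transmit $f$.
- **Case 2 ($f$ is light, and a heavy packet is stored):**
  - **Case 2.1 ($CW$ is congested):** Transmit the first heavy packet.
  - **Case 2.2 (not congested, and some $\tau\ge t+\ell$ is violated):** Transmit the first heavy packet.
  - **Case 2.3 (otherwise):** Transmit $f$.

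---

Both $CW$ and its trials are orderly. By Lemma 4.3, $CW$ executes Case 2.2 at every costly time.

### 4.3 Overview of the Analysis

Suppose that $CW$ loses $F$ heavy packets and has $S$ costly times. It transmits $N-S$ packets, of which $N-S-h+F$ are light. By (3),
$$V_{OPT}-V_{CW}=(\alpha-1)F+S.\tag{5}$$
We charge the two terms to disjoint parts of $V_{OPT}$.

For each time $e$ at which a heavy packet of $CW$ expires, consider the interval $[\sigma(e,e),e]$. If two such intervals meet, their union is an $e$-run for the later endpoint $e$, so one contains the other. We call the maximal ones *overflow intervals*.

A heavy packet *belongs* to an overflow interval if its window lies in it. Let $K$ be the set of all such packets. By (P), $K$ contains every lost heavy packet. The next two lemmas are proved in Section 4.4.

**Lemma 4.4.** *An overflow interval $E$ has no costly time. $CW$ loses at most a fraction $\rho$ of the packets belonging to $E$. The number of these lost packets is at most the number of light packets that $CW$ transmits in $E$.*

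**Lemma 4.5.** *There are disjoint intervals $J_1,\dots,J_m$ covering all costly times, such that each overflow interval lies in one of them or meets none. Each $J_k$ has $j_k\ge1$ costly times. Moreover, there is an integer $i_k\ge1$ such that, with $n_k=i_k+j_k-1$:*

*(a) $n_k\le s-1$ and $i_k>\rho(2n_k+\ell)$;*

*(b) at least $n_k+\ell$ heavy packets outside $K$ arrive in $J_k$;*

*(c) $CW$ transmits at least $F_k+i_k-1$ light packets in $J_k$, where $F_k$ is the number of lost packets belonging to overflow intervals inside $J_k$.*

By Lemma 4.4, $(\alpha-1)F\le\lambda\alpha|K|$.

By Lemma 4.5(a), the pair $(i_k,j_k)$ occurs in (1), and its first term exceeds $\lambda$. Its second term is therefore at most $\lambda$, that is,
$$j_k\le\lambda\bigl(\alpha(n_k+\ell)+n_k\bigr).$$

Lemma 4.5(b) gives $\sum_k(n_k+\ell)\le h-|K|$. Counting light packets with Lemmas 4.4 and 4.5(c) gives $N-S-h+F\ge F+\sum_k(i_k-1)$. Since $S=\sum_kj_k$, this means $\sum_kn_k\le N-h$. Substituting into (5), we obtain
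$$V_{OPT}-V_{CW}\le\lambda\bigl(\alpha|K|+\alpha(h-|K|)+N-h\bigr)=\lambda V_{OPT}.$$
With Lemma 4.1 and Section 3, the following theorem completes Theorem 1.1(a).

**Theorem 4.6.** *On regular $s$-bounded inputs with values in $\{1,\alpha\}$, the competitive ratio of $CW$ is at most $1/(1-\lambda)$.*

### 4.4 Analysis

**Lemma 4.7.** *If $CW$ executes Case 2.2 or 2.3 at $t$, then no heavy packet expires during $[t,t+\ell]$, either in the trial of $t$ or for $CW$.*

*Proof.* $CW$ is not congested at $t$, so the claim for the trial follows from (F3).

Suppose that a heavy packet of $CW$ expires at $e\in[t,t+\ell]$. If Case 2.3 occurs in $[t,e]$, let $t'$ be its last occurrence there. During $[t',e]$, $CW$ treats the heavy packets exactly as the trial of $t'$ does, a contradiction. Otherwise $CW$ runs $EDF$ on a feasible set of heavy packets during $[t,e]$, again a contradiction. ∎

**Lemma 4.8.** *Let $E=[\sigma',e]$ be an overflow interval. $CW$ executes Case 2.3 at some $t'\in E$ with $u'=t'+\ell<e$, and transmits an $e$-packet at every time of $(t',e]$. The trial of $t'$ agrees with $CW$ up to $u'$, has $\sigma(e,u')=\sigma'$, and has $U(t',e)\ne\emptyset$.*

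*Proof.* $CW$ transmits the first heavy packet whenever it stores one, except in Case 2.3. An $e$-packet remains after the transmission at $e$, and the buffer is initially empty. So by Lemma 4.2, Case 2.3 occurs at some time up to $e$. Let $t'$ be the last such time. Lemma 4.7 gives $u'<e$.

By Lemma 4.2, an $e$-packet remains after every time of $[t',e]$, and one is transmitted at every time of $(t',e]$. Since $CW$ is orderly, $[t',e]$ is an $e$-run. The claims about the trial follow, using (P) for the last one. ∎

*Proof of Lemma 4.4.* The first claim is Lemma 4.3(b) with $u=\tau=e$ and $y=0$.

Take $t'$ and $u'$ from Lemma 4.8. Let $q$ be the number of times in $(u',e]$ at which no $e$-packet arrives. Then $|P(t',e)|+e-u'-q$ packets belong to $E$, and $|U(t',e)|-q$ of them are lost. Since $e$ is not violated at $t'$ and $\rho\le1$, the second claim follows.

Finally, at most $|E|$ packets belong to $E$. $CW$ makes $|E|$ transmissions in $E$, and by (P) every heavy packet among them belongs to $E$. This proves the third claim. ∎

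Now fix a costly time $t$. Let $u=t+\ell$, and let $\tau$ be the **largest** value violated at $t$. Write $\sigma=\sigma(\tau,u)$ in the trial of $t$, $P=P(t,\tau)$ and $U=U(t,\tau)$.

An overflow interval that meets $[\sigma,t)$ does not contain $t$, so it ends before $t$ and is a $\tau$-run. Hence it lies in $[\sigma,t)$. Let $P_0\subseteq P$ be the set of packets belonging to these intervals, and let $U_0\subseteq P_0$ be the set of lost ones. Then $U_0$ consists exactly of the packets of $U$ that expired before $t$. Lemma 4.4 gives $|U_0|\le\rho|P_0|$, so (4) yields
$$i:=|U\setminus U_0|>\rho\bigl(|P\setminus P_0|+\tau-u\bigr)\ge0.\tag{6}$$

**Lemma 4.9.** *We have $\sigma\le t$, and the trial transmits a $\tau$-packet at every time of $(t,u]$. The interval $[\sigma,u]$ is also a $\tau$-run of $CW$. After each time of $[t,u]$, $CW$ stores at least $i-1$ $\tau$-packets.*

*Proof.* By Lemma 4.7, neither schedule loses a heavy packet during $[t,u]$. Let $c(z)$ be the count of Lemma 4.2 for the trial. Then $c(z)\ge c(u)\ge i\ge1$ for all $z\in[t,u]$. This gives the first sentence.

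The trial transmits exactly $z-t$ $\tau$-packets in $[t,z]$, while $CW$ transmits at most $z-t$ in $[t,z)$. So just before its transmission at $z$, $CW$ stores at least $c(z)\ge i$ of them. Since $CW$ is orderly, the other claims follow. ∎

The next lemma is the key step. It will prevent the $\ell$ times after $t$ from being charged twice.

**Lemma 4.10.** *Suppose that $CW$ executes Case 2.2 or 2.3 at $t'>t$. Let $u'=t'+\ell$ and $\tau'\ge u'$, and let $\sigma'=\sigma(\tau',u')$ in the trial of $t'$. If $t<\sigma'\le\min\{u,t'\}$ and $U(t',\tau')\ne\emptyset$, then $\tau>\tau'$ and $\tau$ is violated at $t'$.*

*Proof.* Consider the packet that $CW$ transmits at $\sigma'-1$. Its deadline is at most $\tau$ by Lemma 4.9, and greater than $\tau'$ by the definition of $\sigma'$. So $\tau>\tau'$, and the trial of $t'$ has $\sigma(\tau,u')=\sigma$. By regularity,
$$|P(t',\tau)|+\tau-u'\le|P|+\tau-u.$$

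The set $U(t',\tau)$ contains three disjoint groups of packets:

1. The packets of $U_0$.
2. The $\tau$-packets that $CW$ stores after time $\sigma'-1$. There are at least $i-1$ of them. Their deadlines exceed $\tau'$, so the trial does not transmit them in the $\tau'$-run $[\sigma',u']$.
3. The packets of the non-empty set $U(t',\tau')$, which are released at or after $\sigma'$.

Hence $|U(t',\tau)|\ge|U|$, and (4) holds for $t'$ and $\tau$. ∎

We can now prove Lemma 4.5.

*Proof of Lemma 4.5.* First, no overflow interval meets $[t,u]$. It cannot contain $t$. If it began in $(t,u]$, we could apply Lemma 4.10 to the time $t'$ of Lemma 4.8, with $\tau'=e$. This would give a violated value at a time of Case 2.3.

Let $t_1$ be the last costly time. Given $t_k$, let $\tau_k,\sigma_k,u_k,i_k$ be the quantities defined above for $t=t_k$, and put $J_k=[\sigma_k,u_k]$. Let $t_{k+1}$ be the last costly time before $\sigma_k$, if there is one.

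If $\sigma_k\le u_{k+1}$, then Lemma 4.10 with $t=t_{k+1}$, $t'=t_k$ and $\tau'=\tau_k$ gives a value larger than $\tau_k$ that is violated at $t_k$. This contradicts the choice of $\tau_k$. So the intervals $J_k$ are disjoint, and every costly time lies in some $[\sigma_k,t_k]$. An overflow interval that meets $J_k$ lies in $[\sigma_k,t_k)$.

We now fix $k$ and omit it from the notation.

(b) The packets of $P\setminus P_0$ arrive in $J$ and are outside $K$. By (P) and Lemma 4.9, they include:

- the $j-1$ packets transmitted at the costly times in $[\sigma,t)$;
- the $\ell$ packets that the trial transmits in $(t,u]$;
- the $i$ packets of $U\setminus U_0$.

Hence $|P\setminus P_0|\ge n+\ell$.

(a) Let $\tau^*=\min\{\tau,u+s-1\}$. Since the input is $s$-bounded, $J$ is a $\tau^*$-run of $CW$, and $CW$ stores at least $i-1$ $\tau^*$-packets after time $u$. Their windows contain $u$, which lies in no overflow interval. So $CW$ transmits all of them in $(u,\tau^*]$.

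Lemma 4.3(b) now gives $j\le\tau^*-u-(i-1)$, that is, $n\le\min\{\tau-u,s-1\}$. Together with (6) and $|P\setminus P_0|\ge n+\ell$, this yields $i>\rho(2n+\ell)$.

(c) The trial makes $|J|$ transmissions in $J$. Exactly $|P|-|U|$ of them are heavy, and $|P|\le|J|$. So at least $|U|=|U_0|+i$ of them are light. All of these except the one at $t$ precede $t$, so $CW$ makes them too. Finally, $|U_0|=F_k$. ∎

## 5 Matching Upper Bound for Randomized Algorithms

### 5.1 Algorithm

Call a time *free* if no heavy packet arrives at it. We use two deterministic algorithms.

---

**KeepLight ($KL$).** *Reject* an arriving heavy packet if it cannot be transmitted together with the heavy packets already stored. If congested, transmit the first heavy packet. Otherwise transmit the first packet, if any.

**KeepHeavy ($KH$).** Simulate $KL$. When $KL$ transmits a light packet at $t$, reserve the earliest unreserved free time in $[t,t+\ell]$ and transmit the same packet. If there is no such time, *skip* the packet. Whenever no light packet is transmitted, transmit the first heavy packet, if any.

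---

The randomized algorithm tosses one coin. It runs $KL$ with probability $\lambda'\alpha(2+\kappa)/(\alpha-1)$ and $KH$ with probability $\lambda'(\alpha(1+\kappa)+1)$. These probabilities sum to one by the definition of $\lambda'$.

### 5.2 Analysis

Let $F$ be the number of rejected packets and $r$ the number of skipped packets.

**Lemma 5.1.** *$KL$ transmits $N$ packets, including every heavy packet that it does not reject. If it transmits a light packet at $t$, it rejects nothing during $[t,t+\ell]$.*

*Proof.* Every step keeps the stored heavy packets feasible, so none of them expires. A rejected packet is spanned by the stored packets in the matroid of (F2), so rejecting it does not change $W$. By Lemma 4.3, no time is costly. This proves the first sentence.

A rejection at $t$ implies congestion at $t$, so no light packet is transmitted then. Now let $z\in(t,t+\ell]$. We may assume that $t$ is the last time before $z$ at which $KL$ transmits a light packet. The heavy packets stored at $t$ or arriving in $(t,z]$ can all be transmitted after $t$, and $KL$ runs $EDF$ on them during $(t,z)$. Hence none of them is rejected. ∎

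**Lemma 5.2.** *$KH$ transmits every heavy packet.*

*Proof.* After time $t$, the number of heavy packets stored by $KH$ is at most the number of reserved times later than $t$. This follows by induction. The first number increases only when a light packet is transmitted at a non-free time, and then the second increases too. The second decreases only at a reserved time with no light transmission, and then a heavy packet is transmitted if any is stored.

We claim that after each transmission, every heavy packet stored by $KH$ is also stored by $KL$. Suppose that $KL$ rejects a packet at $t$. By Lemma 5.1, it transmits no light packet in $[t-\ell,t]$. So $KH$ stores no other heavy packet and transmits this one at once.

Otherwise both algorithms store the heavy arrival, if there is one. If $KL$ then transmits a heavy packet that $KH$ stores, $KH$ transmits it too. This proves the claim. No heavy packet stored by $KL$ expires, so the same holds for $KH$. ∎

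**Lemma 5.3.** $(1+\kappa)r\le h-F$.

*Proof.* Call a time a *barrier* if $KL$ rejects a packet at it, or if it is free and never reserved. By Lemma 5.1 and the reservation rule, a light packet handled at or before a barrier reserves no time after that barrier. Likewise, if a packet is skipped at $y$, then $[y,y+\ell]$ has no barrier.

Let $y$ be the last time of a skip. Let $x-1$ be the last barrier before $y$, with $x=0$ if there is none, and put $I=[x,y+\ell]$. The free times of $I$ are exactly the times reserved during $[x,y]$.

Suppose that $[x,y]$ contains $r_I$ skips and $c$ times at which $KL$ transmits no light packet. Then exactly $\ell+r_I+c$ heavy packets arrive in $I$, and $KL$ rejects none of them. It transmits at most $c$ of them by time $y$, and the rest in $(y,y+\ell+s-1]$. Hence $r_I\le s-1$. So at least $r_I+\ell\ge(1+\kappa)r_I$ unrejected heavy packets arrive in $I$.

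Repeat the construction with the last skip before $x$, whose interval ends before $x$. The lemma follows by summing over the resulting disjoint intervals. ∎

By Lemma 5.1, $V_{KL}=V_{OPT}-(\alpha-1)F$, and $KL$ transmits $N-h+F$ light packets. Put $S=r-F$. Then $S\le N-h$, and Lemma 5.2 gives $V_{KH}=V_{OPT}-S$.

Lemma 5.3 says that $h\ge(2+\kappa)F+(1+\kappa)S$. So by (3),
$$V_{OPT}\ge\alpha(2+\kappa)F+\bigl(\alpha(1+\kappa)+1\bigr)S.$$
The expected loss of the randomized algorithm is exactly $\lambda'$ times the right-hand side. This completes the proof of Theorem 1.1(b).

## 6 Unbounded Deadlines

*Proof of Corollary 1.2.* Let $\mu$ be the minimum in (1) for a pair $(i,j)$. Adding the resulting lower bounds on $i$ and $j$, as in (2), gives
$$\mu\le\frac{(\alpha-1)(n+1)}{(\alpha^2+2\alpha-1)n+\alpha^2\ell}.\tag{7}$$

If $\ell\ge2$, then $\alpha^2\ell\ge\alpha^2+2\alpha-1$. Hence $\lambda\le(\alpha-1)/(\alpha^2+2\alpha-1)=\lambda'$. The deterministic ratio cannot be smaller than the randomized one, so the two are equal. Their common value is largest at $\alpha=1+\sqrt2$, where it is $4-2\sqrt2$.

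If $\ell\le1$, the right-hand side of (7) is largest at $n=1$. Its maximum over $\alpha$ is then $1-\sqrt{(\ell+1)/(\ell+2)}$, attained at $\alpha=1+\sqrt{(\ell+2)/(\ell+1)}$. For this $\alpha$ and $i=j=1$, both terms in (1) equal that maximum. This gives $\sqrt2$ and $\sqrt{3/2}$. ∎

## 7 Arbitrary Values with Independent Arrivals

We prove Theorem 1.3. The arrival horizon and $\mathbb E[V_{OPT}]$ are assumed finite.

### 7.1 Algorithm

We may assume $\ell\ge3$, since the guarantee is otherwise vacuous. Let $L=\lfloor(\ell+1)/4\rfloor\ge\ell/6$, and divide time into blocks $B_1,B_2,\dots$ of length $2L$. Let $I_j$ consist of the real arrivals in $B_1,\dots,B_j$ and the sample arrivals afterwards. Each $I_j$ is distributed like the real input.

---

**PlanWithSample ($PS$).** At the first time $t$ of $B_j$, compute an optimal schedule for the packets left in the buffer and the packets of $I_{j+1}$ released from $t$ on. Follow it during $B_j$.

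---

Since $4L\le\ell+1$, the real arrivals needed for this are visible at $t$.

### 7.2 Analysis

Fix $\theta>0$, and count only packets of value at least $\theta$. Let $O$ and $A$ be the numbers of such packets transmitted by $OPT$ and $PS$. We show that $\mathbb E O-\mathbb E A\le44\sqrt{b/\ell}\ \mathbb E O$. Integrating over $\theta$ then gives the guarantee.

Let $t$ be the first time of $B_j$, where $j\ge2$. Let $Y$ and $Y'$ be the sets of packets of $I_{j+1}$ and $I_j$, respectively, that are released from $t$ on. They differ only in $B_{j+1}$. For $\tau\ge t-1$, let $g_Y(\tau)$ be the maximum number of packets of $Y$ that can be transmitted after time $\tau$. Put
$$\delta_j=g_Y-g_{Y'},\qquad D_j=\max_\tau|\delta_j(\tau)|.$$

**Lemma 7.1.** $\sum_j\mathbb E D_j^2\le40\,b\,\mathbb E O$.

*Proof.* We use the following consequence of the dimension-free Pisier inequality of Ivanisvili, van Handel and Volberg [12]. Let $f$ map $\{-1,1\}^M$ to a normed space. Let $\varepsilon$ be uniform, and let $\varepsilon^x$ be $\varepsilon$ with coordinate $x$ flipped. Then
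$$\mathbb E\|f(\varepsilon)-\mathbb E f\|^2\le\frac{\pi^2}{16}\,\sup_\xi\ \mathbb E\Bigl\|\sum_x\xi_x\bigl(f(\varepsilon)-f(\varepsilon^x)\bigr)\Bigr\|^2.\tag{8}$$
The supremum is over i.i.d. variables $\xi_x$ with mean $0$ and variance $1$, independent of $\varepsilon$.

For each $x\in B_{j+1}$, let $\varepsilon_x$ decide whether the real and sample arrivals at $x$ are exchanged. This preserves the joint distribution. Condition on everything except $\varepsilon$, and take $f=\delta_j$ with the maximum norm. Since $f(-\varepsilon)=-f(\varepsilon)$, its mean is zero.

Consider the increase of $g_Z(\tau)$ when the arrivals of one time are added to a set $Z$. Forbidding the times in $[t,\tau]$ amounts to contracting, in the matroid, one dummy packet with window $[z,z]$ for each such time $z$. By submodularity, the increase is non-increasing in $\tau$. It is also non-negative and eventually zero.

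The function $f(\varepsilon)-f(\varepsilon^x)$ is a signed sum of four such increases, one for each way of adding the real or sample arrivals at $x$ to the rest of $Y$ or of $Y'$. Let $a_x$ be the sum of their four values at $\tau=t-1$. Then the function is $a_x$ times a convex combination of functions $\pm\mathbf 1[\tau\le\tau_0]$.

If each $x$ has just one such step function, sort the indices by $\tau_0$. The norm on the right of (8) is then a maximum of partial sums, and Doob's inequality bounds its expected square over $\xi$ by $4\sum_xa_x^2$. By convexity, this bound holds in general. Thus $\mathbb E D_j^2\le(\pi^2/4)\sum_x\mathbb E a_x^2$.

Without the conditioning, the four summands of $a_x$ are identically distributed and at most $b$. Let $N_x$ be the maximum size of a feasible set of real packets released from $x$ on. By submodularity, each summand has mean at most $\mathbb E[N_x-N_{x+1}]$. Hence $\mathbb E a_x^2\le16b\,\mathbb E[N_x-N_{x+1}]$. The sum over all $x$ telescopes to at most $16b\,\mathbb E O$, and $4\pi^2<40$. ∎

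Let $\Phi_j$ be the number of packets transmitted before $B_j$ plus the number in the schedule computed for $B_j$. By (F2), this schedule maximizes the number of counted packets. So $\mathbb E\Phi_1=\mathbb E O$, and eventually $\Phi_j=A$.

Call $B_j$ *busy* if $PS$ transmits at least $L$ packets in it, or if the packets released in it can fill its second half. There are at most $(A+O)/L\le2O/L$ busy blocks.

**Lemma 7.2.** $\Phi_j-\Phi_{j-1}\ge\delta_j(t-1)-2D_j\,\mathbf 1[B_j\text{ is busy}]$.

*Proof.* Let $X$ be the buffer before the arrivals at $t$. The maximum number of packets of $X\cup Y$ that can be transmitted from $t$ on is
$$\min_{\tau\ge t-1}\Bigl((\tau-t+1)+|\{p\in X:d(p)>\tau\}|+g_Y(\tau)\Bigr).\tag{9}$$
Indeed, every $\tau$ gives an upper bound. Conversely, take a minimum vertex cover of the bipartite graph of packets and times. Let $\tau$ be the largest deadline of a packet of $X$ outside the cover, or $t-1$ if there is none. The cover contains $[t,\tau]$, all packets of $X$ with later deadlines, and at least $g_Y(\tau)$ other vertices. König's theorem gives (9).

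Let $\tau^*$ attain (9). The unused part of the previous schedule is a schedule for $X\cup Y'$. Bounding it with the same $\tau^*$ gives $\Phi_j-\Phi_{j-1}\ge\delta_j(\tau^*)$. This settles the case in which $B_j$ is busy.

Suppose that $B_j$ is not busy. The new schedule attains (9), so it fills $[t,\tau^*]$. Hence $\tau^*<t+L-1$.

Run $EDF$ on $Y$ using only the times from $t+L$ on. It is idle at some time $z$ in the second half of $B_j$. If $EDF$ starts earlier, its buffer is always a subset of this one, so it is idle at $z$ too. The same holds for $Y'$, which agrees with $Y$ in $B_j$. By (F3), for every $\tau\le t+L-1$, the difference $\delta_j(\tau)$ therefore depends only on the packets released after $z$. Thus $\delta_j(\tau^*)=\delta_j(t-1)$. ∎

Since $Y$ and $Y'$ are identically distributed, $\mathbb E\,\delta_j(t-1)=0$. Summing Lemma 7.2 and applying the Cauchy–Schwarz inequality with Lemma 7.1, we obtain
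$$\mathbb E O-\mathbb E A\le2\sqrt{40b\,\mathbb E O}\,\sqrt{2\,\mathbb E O/L}\le44\sqrt{b/\ell}\ \mathbb E O.$$

### 7.3 Lower Bound

Let $2\le b\le\ell$, and put
$$q=\lceil\sqrt{\ell/b}\,\rceil,\qquad n=2q(b-1),\qquad G=(2q^2+q)(b-1),\qquad T=n+\ell+4q^2.$$
For each $t<n$, a packet of value $1$ has window $[t,t]$. All other packets have value $2$ and deadline $T+G-1$. One of them arrives at each time before $T$. At each of the last $4q^2$ of these times, $b-1$ more arrive with probability $1/2$, independently. Let $Z$ be the number of these additional packets.

The events $Z\ge G$ and $Z\le G-n$ are deviations of one standard deviation from the mean. Both have positive probability for every $q\ge1$. By the central limit theorem, both therefore have probability at least an absolute constant $c_0>0$.

The number $k$ of transmitted packets of value $1$ is fixed before any additional packet is visible, so it is independent of $Z$. If $Z\ge G$, then $OPT$ fills all $T+G$ times with packets of value $2$, and the algorithm loses at least $k$. If $Z\le G-n$, then $OPT$ transmits every packet, and the algorithm loses at least $n-k$.

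The expected loss is thus at least $c_0n\ge c_0\sqrt{b\ell}$, while $V_{OPT}\le2(T+G)=O(\ell)$. This completes the proof of Theorem 1.3.
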